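# EXACT PARETO OPTIMALITY AT THE OPTIMAL EXPONENTIAL RATE FOR DECENTRALIZED MULTI-POLICY GRADIENT WITH PERIODIC REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the decentralized periodic-reuse multi-policy gradient algorithm (D-PRMPG), $N$ agents optimize conflicting objectives over a time-varying network and recompute their objective weights only periodically. The existing guarantee is a time-averaged $\mathcal O(1/\sqrt T)$ bound, which is global only under convexity. We prove exponential convergence for tabular policies without convexity. If each agent removes the low-probability actions from its last iterate, all resulting policies lie exactly on the Pareto front, except with probability $\mathcal O(e^{-cN\Delta^2T})$. Here $\Delta$ is a margin that is positive for every finite multi-objective MDP, and $c$ depends on neither the network nor the number of objectives. The weights may be proposed by any rule and need not converge. No algorithm has an exponent of larger order than $N\Delta^2T$. When the weight momentum is tied to the step size as in the original method, a reuse period of order $\Delta^{-2}$ is sufficient and, in the worst case, necessary. Without the final pruning, the best rate attainable with deterministic step sizes is $e^{-\Theta(\sqrt T)}$.

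## 1 INTRODUCTION

Decentralized policy gradient methods let agents with private rewards learn a common policy by exchanging parameters with their neighbors. With exact policy evaluation, their natural-gradient versions converge globally at polynomial rates (Yang et al., 2023; Zeng et al., 2024). When each agent has several objectives, it must also weight them. Multi-gradient methods compute the weights from the gradients (Désidéri, 2012), and periodic reuse lowers the cost of doing so (Xu et al., 2025). Anonymous (2026) combined these ideas in D-PRMPG. That work states $\mathcal O(1/\sqrt T)$ bounds on the average weighted suboptimality for convex objectives, and on the average squared gradient norm for nonconvex ones. Three difficulties remain.

(1) Value functions are generally neither convex nor concave in the policy. Only the stationarity bound applies to them, and it does not describe the final policy.

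(2) Faster rates for stochastic projected gradient methods rely on a fixed, sharp objective (Davis et al., 2019; Law et al., 2022). Dynamic weights can repeatedly pass through ties between actions, where the sharpness constant tends to zero.

(3) The reuse period has been treated as a way to save computation. It is not known how long it must be for the iterates to reach the Pareto front.

This leads to the following question:

*How fast can D-PRMPG reach the Pareto front while its weights keep moving, and how long must the weights be reused?*

We answer it using a margin of the whole Pareto front, which stays positive across ties. The training iteration of D-PRMPG is unchanged. Appendix A.1 discusses related work and the techniques that we borrow. Our contributions are as follows:

- We prove that the pruned last iterates of all agents lie exactly on the Pareto front, with failure probability $\mathcal O(e^{-cN\Delta^2T})$. The exponent is linear in $N$, and the network affects only the burn-in time (Theorem 1).
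- For unpruned last iterates, we obtain an expected Pareto gap of $\mathcal O(1/T)$ with a horizon-free schedule and $e^{-\Omega(\sqrt T)}$ with a known horizon (Theorem 2). We also give a bound that involves no margin (Theorem 3).
- We prove matching lower bounds for the exponent $N\Delta^2T$, the unpruned exponent $\sqrt T$, and the reuse period $\Delta^{-2}$ (Theorem 4).

## 2 PRELIMINARIES

This section fixes notation and collects the standard facts used in the proofs.

### 2.1 MARKOV DECISION PROCESS

Consider an MDP with $S$ states, $A$ actions, transition kernel $P$, rewards in $[0,1]$ and discount factor $\gamma$. Put $H=1/(1-\gamma)$. The initial distribution $\mu$ satisfies $\mu_0:=\min_s\mu(s)>0$. A policy is a table $\theta$ whose rows $\theta_s$ are distributions over actions, and $\Theta$ is the set of policies. We write $V^\theta,Q^\theta$ for the value functions, $V^*,Q^*$ for the optimal ones, and $V(\theta)=\sum_s\mu(s)V^\theta(s)$. Rewards are maximized.

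The visitation measure $n^\theta(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s)$ satisfies $n^\theta(s)\ge\mu_0$ and $\sum_sn^\theta(s)=H$. Define the suboptimality $f(\theta)=\max_{\theta'}V(\theta')-V(\theta)$ and the action gap $\Delta(s,a)=V^*(s)-Q^*(s,a)$. Then

$$f(\theta)=\sum_{s,a}n^\theta(s)\theta(s,a)\Delta(s,a),\qquad 0\le Q^*-Q^\theta\le f(\theta)/\mu_0. \tag{1}$$

The identity is the performance difference lemma (Kakade & Langford, 2002). The inequality holds because $V^*-V^\theta$ is nonnegative and has $\mu$-mean $f(\theta)$.

### 2.2 POLICY GRADIENT METHODS

Norms without a subscript are Euclidean, and $\mathcal P_\Theta$ is the Euclidean projection onto $\Theta$. For $\theta,\theta'\in\Theta$ (Agarwal et al., 2021),

$$\frac{\partial V(\theta)}{\partial\theta(s,a)}=n^\theta(s)Q^\theta(s,a),\qquad \|\nabla V(\theta)-\nabla V(\theta')\|\le2AH^3\|\theta-\theta'\|. \tag{2}$$

In particular, $\|\nabla V(\theta)\|\le\sqrt A\,H^2$.

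### 2.3 MULTI-OBJECTIVE OPTIMIZATION

A policy is Pareto optimal if no policy raises one objective without lowering another. It is weakly Pareto optimal if no policy raises all objectives. Let $\mathbb S_M$ be the probability simplex on $M$ objectives. Given gradient estimates $\hat g_1,\dots,\hat g_M$, the minimum-norm rule proposes the weights

$$\lambda^*\in\arg\min_{\lambda\in\mathbb S_M}\Big\|\sum_m\lambda_m\hat g_m\Big\|^2. \tag{3}$$

## 3 ALGORITHM DESIGN

This section defines the optimality criterion and the margin, and then states the algorithm.

### 3.1 DECENTRALIZED MULTI-OBJECTIVE MARKOV DECISION PROCESSES

The $N$ agents share $P,\gamma,\mu$. Agent $i$ has $M$ private rewards $r_{i,m}$ with values $v_{i,m}(\theta)$. As in the update rules of Anonymous (2026, Eqs. 18–21), each agent holds and evaluates its own copy of one common policy. The actions may be joint actions, but we impose no product structure on the policy.

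Let $\mathcal L\subseteq(\mathbb S_M)^N$ be a compact convex set of permitted weight profiles $\lambda=(\lambda_1,\dots,\lambda_N)$. The original method has $\mathcal L=(\mathbb S_M)^N$. A subscript $\lambda$ refers to the MDP with reward $r_\lambda=\frac1N\sum_{i,m}\lambda_{i,m}r_{i,m}$. With $|\lambda-\lambda'|=\max_i\frac12\|\lambda_i-\lambda_i'\|_1$, we have $\|r_\lambda-r_{\lambda'}\|_\infty\le|\lambda-\lambda'|$, and hence

$$|f_\lambda(\theta)-f_{\lambda'}(\theta)|\le2H|\lambda-\lambda'|. \tag{4}$$

**Definition 1.** *(Pareto Gap). Let $\operatorname{Gap}(\theta)=\min_{\lambda\in\mathcal L}f_\lambda(\theta)$. A policy lies on the Pareto front if $\operatorname{Gap}(\theta)=0$.*

No policy improves all $NM$ values of $\theta$ by more than $\operatorname{Gap}(\theta)$. Zero gap therefore implies weak Pareto optimality. It implies Pareto optimality when $\mathcal L$ contains only positive weights, which can be arranged by putting a floor on the weights in Eq. (3). If $\mathcal L$ forces all agents to use the same weights, these conclusions also hold for the $M$ network-averaged objectives.

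**Definition 2.** *(Pareto Margin). With the convention $\min\emptyset=\infty$, let*

$$\Delta_*=\min\Big\{1,\ \min_{\theta:\,\operatorname{Gap}(\theta)>0}\ \min_{\lambda\in\mathcal L}\ \max_{(s,a):\,\theta(s,a)>0}\Delta_\lambda(s,a)\Big\}.$$

The margin is always positive. Indeed, the minimum over $\lambda$ is attained by continuity, and Eq. (1) shows that it is positive whenever $\operatorname{Gap}(\theta)>0$. It depends only on the support of $\theta$, and there are finitely many supports. By definition, for every $\lambda\in\mathcal L$,

$$\Delta_\lambda(s,a)<\Delta_*\text{ on the support of }\theta\quad\Longrightarrow\quad\operatorname{Gap}(\theta)=0. \tag{5}$$

Ties between actions need not reduce the margin. For example, take one state and two actions with reward vectors $(1,0)$ and $(0,1)$. The action gap tends to zero as $\lambda\to(\frac12,\frac12)$, but $\Delta_*=1$.

### 3.2 PERIODIC-REUSE MULTI-POLICY GRADIENT WITH A PRUNED OUTPUT

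Algorithm 1 is D-PRMPG with reuse period $\mathcal D$, followed by a local pruning step. The proposal $\lambda^*(t)\in\mathcal L$ may be any measurable function of the history and the current samples. Each agent applying Eq. (3) is one such rule.

> **Algorithm 1: D-PRMPG with a pruned output**
>
> **Initialization:** a common policy $\theta_{i,1}=\theta_1$ and weights $\lambda(0)\in\mathcal L$.
>
> For $t=1,\dots,T$, each agent $i$ does the following.
> 1. Draw estimates $\hat g_{i,m,t}$ of $\nabla v_{i,m}(\theta_{i,t})$.
> 2. If $\mathcal D$ divides $t$, set $\lambda_i(t)=\alpha_t\lambda_i(t-1)+(1-\alpha_t)\lambda_i^*(t)$. Otherwise set $\lambda_i(t)=\lambda_i(t-1)$.
> 3. Form $g_{i,t}=\sum_m\lambda_{i,m}(t)\hat g_{i,m,t}$.
> 4. Set $\theta_{i,t+1}=\sum_jw_{ij}(t)\,\mathcal P_\Theta[\theta_{j,t}+\eta_tg_{j,t}]$.
>
> **Output:** $\hat\theta_{i,T}$, obtained by zeroing the entries of $\theta_{i,T}$ below $1/(2A)$ and renormalizing each row.

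## 4 THEORETICAL ANALYSIS

This section states the assumptions and convergence bounds. The proofs are in Appendix A.2. Let $\mathcal F_t$ be the history before the samples of iteration $t$ are drawn.

**Assumption 1.** *The matrices $W(t)=(w_{ij}(t))$ are doubly stochastic. For some integer $B\ge1$, any two rows of any product $W(t+B-1)\cdots W(t)$ are within total variation distance $1/2$.*

This holds for uniformly jointly strongly connected graphs with self-loops and edge weights bounded below (Nedić & Ozdaglar, 2009).

**Assumption 2.** *Given $\mathcal F_t$, different agents sample independently, and $\mathbb E[\hat g_{i,m,t}\mid\mathcal F_t]=\nabla v_{i,m}(\theta_{i,t})$. Moreover, $\|\hat g_{i,m,t}\|\le G$ for some $G\ge1$.*

One trajectory per agent and iteration suffices. Run the policy from $\mu$, stopping before each transition with probability $1-\gamma$, and let $s$ be the last state. Draw $a$ uniformly and continue from $(s,a)$ with the same stopping rule, ending at a pair $(s',a')$. The table with the single nonzero entry $AH^2r_{i,m}(s',a')$ at $(s,a)$ satisfies Assumption 2 with $G=AH^2$.

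**Assumption 3.** *The schedules are deterministic and satisfy $0<\eta_{t+1}\le\eta_t\le\min\{1,2\eta_{t+1}\}$, $\ 0\le1-\alpha_t\le\eta_t$, and $\sum_{j<t}2^{-\lfloor(t-j)/B\rfloor}\eta_j\le4B^2\eta_t$.*

This covers $\eta_t=\min\{1,bt^{-p}\}$ for $b>0$ and $0\le p\le1$, because $\eta_{t-j}\le(1+j)\eta_t$ and $\sum_{j\ge1}2^{-\lfloor j/B\rfloor}(1+j)\le4B^2$. It also covers nonincreasing steps in $(0,1]$ with $\eta_t\le e^{1/(4B)}\eta_{t+1}$, because $\sum_{j\ge1}2^{-\lfloor j/B\rfloor}e^{j/(4B)}\le4B$.

For $k\le T$, define the remaining step length and the relative speed of the weights by

$$\Lambda_k=\sum_{t=k}^T\eta_t,\qquad \nu_k=\frac1{\mathcal D}\max_{k\le t\le T}\frac{1-\alpha_t}{\eta_t}.$$

The original coupling $1-\alpha_t=\eta_t$ gives $\nu_k=1/\mathcal D$. We use the constants

$$K=18AH^3G,\qquad R=\frac{\sqrt2H}{\mu_0},\qquad \varrho_0=\frac{\mu_0}{H\sqrt A},$$

$$C_1=\frac{2^{19}K^2R^2}{\varrho_0^3},\qquad C_0=\frac{9HA^2C_1}{\mu_0},\qquad c_0=\frac{\mu_0\varrho_0}{80AC_0}.$$

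Both $C_0$ and $1/c_0$ are polynomially bounded in $A,H,G,1/\mu_0$. They do not depend on $N,M,B,\mathcal D$ or the rewards.

**Theorem 1.** *(Exact Pareto Optimality). Let Assumptions 1–3 hold and let $0<\Delta\le\Delta_*$. Suppose that $k\le T$ satisfies*

$$\Lambda_k\ge\frac3{c_0\Delta},\qquad B^4\eta_k\le c_0\Delta,\qquad \nu_k\le(c_0\Delta)^2. \tag{6}$$

*Then, with probability at least $1-6SA\exp(-c_0N\Delta/\eta_k)$, every agent $i$ has*

$$\operatorname{Gap}(\hat\theta_{i,T})=0\qquad\text{and}\qquad f_{\lambda(T)}(\hat\theta_{i,T})\le H\Delta .$$

*In particular, let $\eta_t=1-\alpha_t=\min\{1,6/(c_0\Delta t)\}$ and $\mathcal D\ge(c_0\Delta)^{-2}$. Then for all $T\ge12B^4/(c_0\Delta)^2$,*

$$\Pr\Big(\max_i\operatorname{Gap}(\hat\theta_{i,T})>0\Big)\le6SA\exp\Big(-\frac{c_0^2}{12}N\Delta^2T\Big). \tag{7}$$

The expected gap is at most $H$ times the failure probability. The bound on $f_{\lambda(T)}$ shows that the output also follows the current weights. These need not converge, since the sum of $1-\alpha_t$ over update times diverges.

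The theorem also covers the original schedule $\eta_t=1-\alpha_t=1/\sqrt t$ with the same constant reuse period. Taking $k=\lceil T/2\rceil$ gives failure probability at most $6SA\exp(-c_0N\Delta\sqrt{T/2})$ for large $T$. Under either schedule, the Borel–Cantelli lemma shows that almost surely all pruned iterates lie on the front from some time on.

The margin need not be known. If $\eta_t=t^{-p}$ with $0<p<1$ and $1-\alpha_t=o(\eta_t)$, then Eq. (6) holds for large $T$ on every instance and for every $\mathcal D\ge1$.

We next consider the iterates themselves.

**Theorem 2.** *(Convergence Without Pruning). Let Assumptions 1–3 and Eq. (6) hold with $0<\Delta\le\Delta_*$, and put $\sigma=\mu_0\Delta/(4A)$. Then*

$$\mathbb E\max_i\operatorname{Gap}(\theta_{i,T})\le K^2B^2\eta_T+\frac{24K^3B^4}{\sigma}\sum_{j=k}^T\eta_j\exp\Big(-\frac{\sigma^2\Lambda_j}{32K^2B^4\eta_j}\Big)+6SAHT\,e^{-c_0N\Delta/\eta_k}. \tag{8}$$

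*In particular, let $1-\alpha_t=\eta_t$ and $\mathcal D\ge(c_0\Delta)^{-2}$. As $T\to\infty$ on a fixed instance, the left side is $\mathcal O(T^{-p})$ for $\eta_t=t^{-p}$ with $0<p<1$. It is $\mathcal O(1/T)$ for the schedule of Eq. (7), and it is $e^{-\Omega(\sqrt T)}$ for*

$$\eta_t=T^{-1/2}\exp\big(-(t-T/2)_+/\sqrt T\big). \tag{9}$$

Both results rest on the following tracking bound, which holds for every reuse period.

**Theorem 3.** *(Margin-Free Tracking). Under Assumptions 1–3, fix $k\le T$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every agent $i$ has*

$$\operatorname{Gap}(\theta_{i,T})\le f_{\lambda(T)}(\theta_{i,T})\le C_0\Big(\frac1{\Lambda_k}+B^4\eta_k+\frac{\eta_k}N\log\frac{6SA}\delta+\sqrt{\nu_k}\Big). \tag{10}$$

**Remark 1.** Theorem 3 also yields the rate of Anonymous (2026) globally and at the last iterate, without convexity or a margin. For any $\mathcal D$, take $\eta_t=1/\sqrt t$, $\ 1-\alpha_t=\eta_t\min\{1,\mathcal D/t\}$ and $k=\lceil T/2\rceil$. Integrating the tail bound gives $\mathbb Ef_{\lambda(T)}(\theta_{i,T})=\mathcal O(1/\sqrt T)$. With the original momentum, the bound becomes $\mathcal O(1/\sqrt T+1/\sqrt{\mathcal D})$, and Section 5 shows that the second term is unavoidable. The earlier nonconvex bound has a corresponding term: the second summand of its Eq. (28) is of order $1/\mathcal D$ unless the proposals settle.

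## 5 HARD INSTANCES AND TIGHTNESS ANALYSIS

The following instances have at most two states and two actions, and $H,G,\mu_0$ are absolute constants. Thus $c_0$ is an absolute constant on them. The proofs are in Appendix A.3.

**Theorem 4.** *(Lower Bounds). The following instances satisfy Assumption 2.*

*(a) For every $N$ and $0<\Delta\le1/2$, there are two instances with margin $\Delta$ such that any algorithm using $T$ samples per agent has, on one of them, an output $\theta$ with*
$$\Pr(\operatorname{Gap}(\theta)\ge\Delta)\ge\tfrac14e^{-4N\Delta^2T}.$$

*(b) There is an instance with $N=1$ and margin $1/2$ on which, for every $T$ and all deterministic step sizes $\eta_t\ge0$, the unpruned iterate satisfies*
$$\mathbb E\operatorname{Gap}(\theta_{1,T})\ge\tfrac1{48}12^{-\sqrt T}.$$

*(c) Let $\eta_t=1-\alpha_t$ decrease to zero with $\sum_t\eta_t=\infty$, and let $\mathcal D\le1/(32\Delta)^2$. There is an instance with $N=1$, $M=2$ and margin $\Delta$ on which Algorithm 1, with the minimum-norm rule (3), satisfies*
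$$\operatorname{Gap}(\theta_{1,T})=\operatorname{Gap}(\hat\theta_{1,T})\ge\Delta/2\quad\text{for infinitely many }T.$$

Part (a) shows that the exponent in Eq. (7) has optimal order in $N$, $\Delta$ and $T$, even among centralized algorithms. Part (b) shows that schedule (9) attains the best exponent, up to a constant, without pruning.

Part (c) shows that reuse is needed for convergence when $1-\alpha_t=\eta_t$, and that the order $\Delta^{-2}$ in Theorem 1 is sharp. With $\Delta=1/(32\sqrt{\mathcal D})$ it also matches the term $\sqrt{\nu_k}$ in Eq. (10). Its gradient noise is bounded and unbiased, with a law that varies in time.

## 6 CONCLUSION

With one pruning step at the output, D-PRMPG reaches the Pareto front exactly, and its failure probability decays at the optimal exponential order. This requires neither convexity nor convergence of the weights. Under the original momentum coupling, the required reuse period is of order $\Delta^{-2}$.

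The analysis is limited to tabular policies and an initial distribution of full support. The polynomial constants are not optimized. The exponential rates depend on the margin, as Theorem 4(a) shows they must.

## A APPENDIX

### A.1 RELATED WORK

**Multi-objective and decentralized methods.** The closest works are Anonymous (2026), whose algorithm we analyze, and Xu et al. (2025), who introduced periodic reuse and obtained $\mathcal O(1/T)$ under strong convexity. Chen (2026) sharpens the stationarity rates of stochastic multi-gradient descent. Zhou et al. (2022) obtain $\tilde{\mathcal O}(1/T)$ with exact gradients for prescribed trade-off criteria, and Ganesh & Aggarwal (2026) treat concave criteria with sampled gradients. Those two works target a specified point of the front, whereas we follow the weights that the agents produce.

For decentralized problems with exact evaluation, Zeng et al. (2024) obtain $\mathcal O(1/\sqrt T)$ under constraints. Yang et al. (2023) obtain $\mathcal O(T^{-2/3})$ for fixed weights, and a linear rate for the entropy-regularized problem. To our knowledge, no exponential rate to the Pareto front was known for a stochastic multi-gradient policy method.

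**Fast rates for a fixed objective.** Liu et al. (2023) prove that projected policy gradient terminates finitely with exact gradients. Giannou et al. (2022) prove local finite-time convergence of a lazy stochastic variant. Hu et al. (2021) obtain exponentially small regret from action gaps in tabular offline learning. Geometric step decay on sharp objectives is analyzed by Davis et al. (2019). Errors proportional to the step size are established by Law et al. (2022), building on Hajek (1982). Lemma 4 uses a drift argument of this kind, but its target is a face of near-optimal policies, which lets the weights pass through ties.

**Other tools.** The Moreau envelope potential follows Davis & Drusvyatskiy (2019). Mixing occupancy measures, as in Lemma 1(b), follows Zhang et al. (2020) and Fatkhullin et al. (2024). The latter obtain $\tilde{\mathcal O}(\varepsilon^{-3})$ samples for projected stochastic gradient descent under hidden convexity. The order $\varepsilon^{-2}$ is known for policy mirror descent with a fixed reward (Lan, 2023). Lemma 2 adapts the consensus estimates of Nedić & Ozdaglar (2009) and Ram et al. (2010).

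### A.2 PROOFS OF THEOREMS 1–3

We first control the suboptimality of the network average on time intervals (Lemmas 1–3). We then show that this drives the average toward a face of $\Theta$ (Lemma 4). Throughout, $f_\lambda\le H$, the diameter of $\Theta$ is at most $\sqrt{2S}\le R$, and both $f_\lambda$ and $\operatorname{Gap}$ are $K$-Lipschitz.

**Lemma 1.** *Fix a reward in $[0,1]$ and a policy $x$.*

*(a) Let $\tau>0$ and let $y$ minimize $\tau f(y)+\frac12\|y-x\|^2$ over $\Theta$. If $\|y-x\|\le\varrho_0$, then $\langle\nabla V(x),y-x\rangle\ge\frac12(f(x)-f(y))$.*

*(b) For each $\beta\in[0,1]$, some policy $x'$ has $f(x')=(1-\beta)f(x)$ and $\|x'-x\|\le\beta R$.*

*Proof.* (a) Put $\psi(s)=\langle Q^y(s,\cdot),y_s-x_s\rangle$. Moving only row $s$ of $y$ toward $x_s$ is feasible. First-order optimality therefore gives $\tau n^y(s)\psi(s)\ge\|y_s-x_s\|^2\ge0$.

The vector $u=V^y-V^x$ solves $u=\psi+\gamma P_xu$, where $P_x$ is the state transition matrix of $x$. Hence $u\ge0$ and $\sum_sn^x(s)\psi(s)=\mu^\top u=f(x)-f(y)$. It follows that $\|u\|_\infty\le\mu^\top u/\mu_0$.

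The entries of $Q^y-Q^x$ lie in $[0,\|u\|_\infty]$, and those of $y_s-x_s$ sum to zero. Consequently,

$$\langle\nabla V(x),y-x\rangle\ge\sum_sn^x(s)\Big(\psi(s)-\tfrac12\|u\|_\infty\|y_s-x_s\|_1\Big)\ge\mu^\top u\Big(1-\frac{H\sqrt A\,\|y-x\|}{2\mu_0}\Big)\ge\frac{\mu^\top u}2.$$

(b) Let $\theta^*$ be optimal. The occupancy measures $n^\theta(s)\theta(s,a)$ form a convex set on which the value is linear (Puterman, 1994). Let $x'$ be the policy whose occupancy measure mixes those of $x$ and $\theta^*$ with weights $1-\beta$ and $\beta$. Then $f(x')=(1-\beta)f(x)$ and

$$x_s'-x_s=\beta\,\frac{n^{\theta^*}(s)}{n^{x'}(s)}(\theta_s^*-x_s).$$

Summing the row norms gives $\|x'-x\|\le\sqrt2\beta H/\mu_0$. ∎

For Lemmas 2–4, fix an index $k_0\le T$ and a number

$$\omega\ge\max\{B^4\eta_{k_0},\ \eta_{k_0}+\nu_{k_0}\Lambda_{k_0}\}. \tag{11}$$

We condition on $\mathcal F_{k_0}$, so that $\lambda^\circ=\lambda(k_0-1)$ is fixed. The symbols $V,Q,f$ and $\Delta(s,a)$ refer to $\lambda^\circ$. Define

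$$x_t=\frac1N\sum_i\theta_{i,t},\qquad \xi_t=\frac1N\sum_{i,m}\lambda^\circ_{i,m}\big(\hat g_{i,m,t}-\nabla v_{i,m}(\theta_{i,t})\big).$$

Let $t\ge k_0$ and let $u_t$ be $\mathcal F_t$-measurable. Hoeffding's lemma, applied to each agent separately, gives

$$\mathbb E[e^{\langle\xi_t,u_t\rangle}\mid\mathcal F_t]\le e^{K^2\|u_t\|^2/(2N)}. \tag{12}$$

Suppose that $\|u_t\|\le b_t$ for deterministic $b_t$. The maximal inequality for nonnegative supermartingales then yields, for $j\ge k_0$ and $\upsilon>0$,

$$\Pr\Big(\max_{j\le l<T}\Big|\sum_{t=j}^l\langle\xi_t,u_t\rangle\Big|\ge\upsilon\Big)\le2\exp\Big(-\frac{N\upsilon^2}{2K^2\sum_{t=j}^Tb_t^2}\Big). \tag{13}$$

**Lemma 2.** *For $k_0\le t\le T$,*

$$\|\theta_{i,t}-x_t\|\le KB^2\eta_t,\qquad\|x_{t+1}-x_t\|\le K\eta_t,\qquad|\lambda(t)-\lambda^\circ|\le\omega.$$

*Moreover, for all $y\in\Theta$,*

$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\eta_t\langle\nabla V(x_t)+\xi_t,y-x_t\rangle+2K\omega\eta_t\|y-x_t\|+K^2B^4\eta_t^2. \tag{14}$$

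*Proof.* The increment $d_{i,t}=\mathcal P_\Theta[\theta_{i,t}+\eta_tg_{i,t}]-\theta_{i,t}$ has norm at most $G\eta_t$. By double stochasticity, $x_{t+1}-x_t$ is the mean of these increments. Also,

$$\theta_{i,t}=\theta_1+\sum_{j<t}\sum_l[W(t-1)\cdots W(j)]_{il}\,d_{l,j}.$$

The largest total variation distance between rows is submultiplicative for stochastic matrices. For the product above it is thus at most $2^{-\lfloor(t-j)/B\rfloor}$. Assumption 3 now gives $\|\theta_{i,t}-x_t\|\le8GB^2\eta_t$.

The first weight update in $[k_0,T]$ moves $\lambda$ by at most $\eta_{k_0}$. A later update at time $j$ moves it by at most $\nu_{k_0}\mathcal D\eta_j\le\nu_{k_0}\sum_{j-\mathcal D<t\le j}\eta_t$. Summing gives $|\lambda(t)-\lambda^\circ|\le\omega$.

Let $\bar g_t$ be the mean of the $g_{i,t}$. Jensen's inequality and nonexpansiveness of the projection give

$$\|x_{t+1}-y\|^2\le\frac1N\sum_i\|\theta_{i,t}+\eta_tg_{i,t}-y\|^2\le\|x_t-y\|^2-2\eta_t\langle\bar g_t,y-x_t\rangle+(9GB^2\eta_t)^2.$$

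Finally, Eq. (2) gives $\|\bar g_t-\xi_t-\nabla V(x_t)\|\le2G\omega+16AH^3GB^2\eta_t\le K\omega$. This bound holds on every sample path, so the weights may depend on the current samples. ∎

**Lemma 3.** *Let $k_0\le k_1\le T$ and $\Lambda=\Lambda_{k_1}$. Suppose that $0<\varrho\le\varrho_0$ and $K^2\Lambda\omega\le\varrho^2/32$. Let $\ell$ be the first index with $\sum_{t=k_1}^\ell\eta_t\ge\Lambda/2$, so that also $\Lambda_\ell\ge\Lambda/2$. With probability at least $1-2\exp(-N\varrho^2/(2048K^2\eta_{k_1}\Lambda))$,*

$$\sum_{t=j}^{T-1}\eta_tf(x_t)\le\frac{17R^2\Lambda_j}{\Lambda}+\varrho^2\qquad\text{for all }j\in[\ell,T].$$

*Proof.* Set $\kappa=\varrho^2/(32R^2)$, and note that $\kappa H\le\varrho^2/64$. For $t\ge k_1$, define

$$\tau_t=\kappa\sum_{j=k_1}^t\eta_j,\qquad U_t=\min_{y\in\Theta}\Big\{\tau_tf(y)+\tfrac12\|y-x_t\|^2\Big\}.$$

Let $y_t$ be a measurable choice of minimizer. Put $\zeta_t=\eta_t\langle\xi_t,x_t-y_t\rangle$ if $\|x_t-y_t\|\le\varrho$, and $\zeta_t=0$ otherwise. By Eq. (13), with the stated probability all partial sums of $\zeta_t$ from $k_1$ have absolute value at most $\varrho^2/32$. We work on this event. On it, the sum of $\zeta_t$ over any subinterval of $[k_1,T-1]$ is at most $\varrho^2/16$.

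Suppose that $U_t\le\varrho^2/4$, so that $\|x_t-y_t\|\le\varrho$. Use $y_t$ as a candidate in the definition of $U_{t+1}$. Eq. (14), Lemma 1(a) and $\tau_{t+1}-\tau_t\le\kappa\eta_t$ give

$$U_{t+1}\le U_t+\eta_t\Big[\kappa f(y_t)-\tfrac12\big(f(x_t)-f(y_t)\big)\Big]+\zeta_t+K^2\omega\eta_t. \tag{15}$$

The bracket is at most $\kappa H$, since $f(y_t)\le f(x_t)$.

We claim that the bracket is nonpositive when $U_t\ge\varrho^2/8$. Take $\beta=4\kappa$, so that $\beta R^2=\varrho^2/8\le U_t\le\tau_tf(x_t)$. Lemma 1(b) gives

$$\tau_tf(y_t)\le U_t\le(1-\beta)\tau_tf(x_t)+\tfrac12\beta^2R^2\le(1-2\kappa)\tau_tf(x_t).$$

Thus $f(x_t)-f(y_t)\ge2\kappa f(y_t)$, which proves the claim.

We now show by induction that $U_t\le\varrho^2/4$ on $[k_1,T]$. Initially $U_{k_1}\le\kappa H<\varrho^2/8$. Suppose that the bound holds through time $t<T$, and let $j\le t$ be the last index with $U_j<\varrho^2/8$. Summing Eq. (15) from $j$ to $t$ gives

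$$U_{t+1}\le\varrho^2\big(\tfrac18+\tfrac1{64}+\tfrac1{16}+\tfrac1{32}\big)<\varrho^2/4.$$

For $t\ge\ell$, it follows that $f(y_t)\le U_t/\tau_t\le16R^2/\Lambda$. Sum Eq. (15) from any $j\ge\ell$ to $T-1$ and use $U_T\ge0$. This yields

$$\sum_{t=j}^{T-1}\eta_tf(x_t)\le(1+2\kappa)\frac{16R^2\Lambda_j}\Lambda+2\varrho^2\big(\tfrac14+\tfrac1{16}+\tfrac1{32}\big).$$

The lemma follows because $\kappa\le1/64$. ∎

For $0<\Delta\le H$, let $F_\Delta$ be the face of policies supported on $\{(s,a):\Delta(s,a)<\Delta\}$. From now on $y_t$ denotes the projection of $x_t$ onto $F_\Delta$. Define

$$\sigma=\frac{\mu_0\Delta}{4A},\qquad z_t=\|x_t-y_t\|,\qquad\chi_t=\frac{\langle\xi_t,x_t-y_t\rangle}{z_t},\qquad Y_j=\sum_{t=j}^{T-1}\eta_t\chi_t,$$

with $\chi_t=0$ when $z_t=0$.

**Lemma 4.** *Let $k_0\le\ell\le T$ and $h\ge0$, and suppose that $K\omega\le\sigma$ and $\sigma\Lambda_\ell\ge4R$. On every sample path satisfying*

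$$\sum_{t=j}^{T-1}\eta_tf(x_t)\le\varrho_0\Big(\frac{\sigma\Lambda_j}4+h\Big)\qquad\text{for all }j\in[\ell,T], \tag{16}$$

*we have*

$$z_T\le h+\max_{\ell\le j\le T}\Big\{\frac{7K^2B^4\eta_j}\sigma+Y_j-\frac{\sigma\Lambda_j}4\Big\}. \tag{17}$$

*Proof.* In state $s$, the projection removes the mass $m_s$ that $x_t$ places on actions of gap at least $\Delta$, and spreads it equally over the other actions. One of those is optimal, so their mean gap is at most $(1-1/A)\Delta$. By Eq. (1),

$$\langle Q^{x_t}(s,\cdot),(y_t-x_t)_s\rangle\ge m_s\big(\Delta/A-f(x_t)/\mu_0\big).$$

Since $\sum_sm_s\ge z_t/2$ and $m_s\le\sqrt A\,z_t$, Eq. (2) gives

$$\langle\nabla V(x_t),y_t-x_t\rangle\ge\big(2\sigma-f(x_t)/\varrho_0\big)z_t.$$

Apply Eq. (14) with $y=y_t$, and use $z_{t+1}\le(z_{t+1}^2+z_t^2)/(2z_t)$. Whenever $z_t\ge2K^2B^4\eta_t/\sigma$, we obtain

$$z_{t+1}\le z_t+\eta_t\big(-\tfrac34\sigma+f(x_t)/\varrho_0+\chi_t\big).$$

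Let $j\in[\ell,T]$ be the smallest index such that $z_t\ge2K^2B^4\eta_t/\sigma$ for all $j\le t<T$. Summing and using Eq. (16) gives

$$z_T\le z_j+h+Y_j-\tfrac12\sigma\Lambda_j+\tfrac34\sigma\eta_T.$$

Since $\sigma\le K$, the last term is at most $K^2B^4\eta_j/\sigma$. If $j=\ell$, then $z_j\le R\le\sigma\Lambda_j/4$. If $j>\ell$, then

$$z_j\le z_{j-1}+K\eta_{j-1}\le3K^2B^4\eta_{j-1}/\sigma\le6K^2B^4\eta_j/\sigma.$$

Both cases give Eq. (17). ∎

**Proof of Theorem 3.** Put $\iota=\log(6SA/\delta)\ge1$, and let $\varepsilon$ be the sum in parentheses in Eq. (10). We may assume $\varepsilon\le1$, since $C_0\ge H$.

Let $k_0\ge k$ be the largest index with $\Lambda_{k_0}\ge1/\varepsilon$. Then $\Lambda_{k_0}\le2/\varepsilon$, and so $\eta_{k_0}+\nu_{k_0}\Lambda_{k_0}\le\eta_k+2\sqrt{\nu_k}$. Hence $\omega=2\varepsilon$ satisfies Eq. (11).

Condition on $\mathcal F_{k_0}$. Fix a pair $(s,a)$, and take $\Delta=\Delta(s,a)$ and $\sigma=\mu_0\Delta/(4A)$. We claim that with probability at least $1-6e^{-\iota}$,

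$$\sigma\,x_T(s,a)\le2C_1\varepsilon. \tag{18}$$

This is immediate if $\sigma<C_1\varepsilon$, so suppose that $\sigma\ge C_1\varepsilon$.

*Step 1: the hypotheses of Lemma 4.* Put $\Lambda^*=68R^2/(\varrho_0\sigma)$, which lies in $[1,1/\varepsilon]$. Let $k_1\ge k_0$ be the largest index with $\Lambda:=\Lambda_{k_1}\ge\Lambda^*$, so that $\Lambda\le2\Lambda^*$. Define $\varrho^2=2048K^2\Lambda\varepsilon$. Since $4096\cdot68\le2^{19}$,

$$\varrho^2\le\varrho_0^2C_1\varepsilon/\sigma\le\varrho_0^2,\qquad K^2\Lambda\omega\le\varrho^2/32.$$

Lemma 3 therefore gives Eq. (16) with $h=C_1\varepsilon/\sigma$, except with probability $2e^{-N\varepsilon/\eta_k}\le2e^{-\iota}$. Its index $\ell$ satisfies $\sigma\Lambda_\ell\ge34R^2/\varrho_0\ge4R$. Also $K\omega\le\sigma$.

*Step 2: the noise in Eq. (17).* Put $\upsilon=32K^2\varepsilon/\sigma$. For an integer $q\ge1$, let $J_q=\{j\in[\ell,T]:\Lambda_j\le4q\upsilon/\sigma\}$. This is a final segment of $[\ell,T]$, and $\sum_{t\in J_q}\eta_t^2\le4q\upsilon\eta_k/\sigma$.

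Suppose that $Y_j-\sigma\Lambda_j/4\ge\upsilon$ for some $j$, and take $q=\lceil\sigma\Lambda_j/(4\upsilon)\rceil$. Then $j\in J_q$ and $Y_j\ge q\upsilon$. Some partial sum of $\eta_t\chi_t$ from the left end of $J_q$ must then have absolute value at least $q\upsilon/2$. By Eq. (13), the probability that this happens for some $q$ is at most

$$\sum_{q\ge1}2\exp\Big(-\frac{Nq\upsilon\sigma}{32K^2\eta_k}\Big)\le\sum_{q\ge1}2e^{-q\iota}\le4e^{-\iota}.$$

Outside the two exceptional events, Lemma 4 gives $z_T\le(C_1+39K^2)\varepsilon/\sigma\le2C_1\varepsilon/\sigma$. Policies in $F_\Delta$ vanish at $(s,a)$, so $x_T(s,a)\le z_T$. This proves Eq. (18).

*Step 3: all pairs.* By a union bound, Eq. (18) holds for all $SA$ pairs with probability at least $1-\delta$. Eq. (1) then gives $f(x_T)\le8HA^2C_1\varepsilon/\mu_0$. By Lemma 2 and Eq. (4),

$$f_{\lambda(T)}(\theta_{i,T})\le f(x_T)+K^2B^2\eta_T+2H\omega\le C_0\varepsilon.\qquad∎$$

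**Proof of Theorem 1.** Take $\delta=6SA\exp(-c_0N\Delta/\eta_k)$, which we may assume is below one. Each of the four terms in Eq. (10) is at most $c_0\Delta$. With probability at least $1-\delta$, every agent therefore has

$$f_{\lambda(T)}(\theta_{i,T})\le4C_0c_0\Delta\le\frac{\mu_0\Delta}{20A}.$$

An action that survives pruning has probability at least $1/(2A)$. By Eq. (1), its gap under $\lambda(T)$ is at most $\Delta/10$. Eq. (5) gives $\operatorname{Gap}(\hat\theta_{i,T})=0$, and Eq. (1) gives $f_{\lambda(T)}(\hat\theta_{i,T})\le H\Delta$.

For Eq. (7), take $k=\lceil T/2\rceil$. Then $\Lambda_k\ge T\eta_T/2=3/(c_0\Delta)$ and $\eta_k\le12/(c_0\Delta T)$. Thus Eq. (6) holds, and the exponent is at least $c_0^2N\Delta^2T/12$. ∎

**Proof of Theorem 2.** Put $\varepsilon_0=c_0\Delta$, so that $\sigma=20C_0\varepsilon_0/\varrho_0$. Let $\ell$ be the largest index with $\Lambda_\ell\ge1/\varepsilon_0$. Then $\Lambda_\ell\le2/\varepsilon_0$, so $\sum_{j=k}^t\eta_j\ge1/\varepsilon_0$ for every $t\in[\ell,T]$.

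Apply Theorem 3 at each horizon $t\in[\ell,T]$, with $\delta$ as in the preceding proof. Except with probability $6SAT\,e^{-c_0N\Delta/\eta_k}$, we have $f_{\lambda(t)}(\theta_{1,t})\le4C_0\varepsilon_0$ for all these $t$. Call this event $\mathcal E$.

Take $k_0=\ell$ and $\omega=3\varepsilon_0$, which satisfy Eq. (11). On $\mathcal E$, Lemma 2 and Eq. (4) give

$$f(x_t)\le(4C_0+K^2+6H)\varepsilon_0\le5C_0\varepsilon_0=\varrho_0\sigma/4\qquad(\ell\le t\le T).$$

Thus Eq. (16) holds with $h=0$. We also have $K\omega\le\sigma$ and $\sigma\Lambda_\ell\ge4R$. Let $Z_j$ denote the expression in braces in Eq. (17). Lemma 4 gives $z_T\le\sum_{j=\ell}^T(Z_j)_+$ on $\mathcal E$.

Put $\vartheta=\sigma/(4K^2B^4\eta_j)$. Eq. (12) gives $\mathbb Ee^{\vartheta Y_j}\le e^{\vartheta^2K^2\eta_j\Lambda_j/2}\le e^{\vartheta\sigma\Lambda_j/8}$. Hence

$$\mathbb E(Z_j)_+\le\frac{\mathbb Ee^{\vartheta Z_j}}\vartheta\le\frac{4e^{7/4}K^2B^4\eta_j}\sigma\exp\Big(-\frac{\sigma^2\Lambda_j}{32K^2B^4\eta_j}\Big).$$

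By Eq. (5), $\operatorname{Gap}$ vanishes on $F_\Delta$. Therefore $\operatorname{Gap}(\theta_{i,T})\le Kz_T+K^2B^2\eta_T$. Since $4e^{7/4}<24$ and $\operatorname{Gap}\le H$ off $\mathcal E$, Eq. (8) follows.

For the polynomial schedules, take $k=\lceil T/2\rceil$. For $j\ge k$ we have $\eta_j\le2\eta_T$ and $\Lambda_j/\eta_j\ge(T-j+1)/2$. The right side of Eq. (8) is thus $\mathcal O(\eta_T)$.

Schedule (9) satisfies Assumption 3 when $T\ge16B^2$, and it satisfies Eq. (6) with $k=1$ for large $T$. If $j\le T-\sqrt T$, then $\Lambda_j/\eta_j\ge\sqrt T/e$. Otherwise $\eta_j\le e^{1-\sqrt T/2}$. Every term of Eq. (8) is therefore $e^{-\Omega(\sqrt T)}$. ∎

### A.3 PROOF OF THEOREM 4

We take $\mathcal L=(\mathbb S_M)^N$ and write $\operatorname{clip}$ for projection onto $[0,1]$.

**(a)** Take one state, two actions and $\gamma=1/2$. All objectives of all agents have the same reward vector over actions. It equals $(\frac{1+\Delta}2,\frac{1-\Delta}2)$ in the first instance and is reversed in the second. Both instances have margin $\Delta$, and $\operatorname{Gap}(\theta)$ is $2\Delta$ times the probability of the worse action.

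At each iteration, each agent draws one Bernoulli variable $X$ whose mean is the reward of the first action. With $\hat r=(X,1-X)$, it uses $\hat g(a)=2(\hat r(a)+\langle\theta,\hat r\rangle)$ for all objectives. Assumption 2 holds with $G=6$.

The laws $\mathbb P_1,\mathbb P_2$ of the $NT$ samples satisfy

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=NT\Delta\log\frac{1+\Delta}{1-\Delta}\le4N\Delta^2T.$$

The Bretagnolle–Huber inequality states that $\mathbb P_1(E)+\mathbb P_2(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_2)}$ for every event $E$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Apply it to the event that the output gives the second action probability at least $1/2$.

**(b)** Use the first instance above with $N=1$, $\Delta=1/2$ and a uniform initial policy. The gap equals the probability $p_t$ of the worse action. It evolves as $p_{t+1}=\operatorname{clip}(p_t\pm\eta_t)$, where the signs are independent and positive with probability $1/4$.

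Let $L_t=\sum_{j=t}^{T-1}\eta_j$. If $L_1\le1/4$, then $p_T\ge1/4$ and we are done. Otherwise let $t_0$ be the last index with $L_{t_0}>1/4$, and put $t_q=\min\{t_0+q\lceil\sqrt T\rceil,T\}$. Since $L_T=0$, there is a first $q\ge0$ with $L_{t_{q+1}}\le L_{t_q}/3$. It satisfies $L_{t_q}\ge3^{-q}/4>0$, so $t_q<T$ and $q\le\sqrt T$.

With probability at least $4^{-\sqrt T-1}$, all signs in $[t_q,t_{q+1})$ are positive. On this event, since $L_{t_{q+1}}\le1/4$,

$$p_T\ge\min\{1,L_{t_q}-L_{t_{q+1}}\}-L_{t_{q+1}}\ge\min\{3/4,L_{t_q}/3\}\ge3^{-\sqrt T}/12.$$

Multiplying by the probability proves the claim.

**(c)** Take two absorbing states $\pm$, uniform $\mu$ and $\gamma=3/4$. Action $0$ has objective rewards $(\frac14,\frac34)$. In state $\pm$, action $1$ has objective rewards $(\frac34\pm\Delta,\frac14\pm\Delta)$. Note that $\Delta\le1/32$.

Write $\lambda=(\frac12+u,\frac12-u)$, and let $p_\pm$ be the probability of action $1$ in state $\pm$. The weighted reward of action $1$ exceeds that of action $0$ by $u\pm\Delta$, and $n^\theta\equiv2$. Considering $u\ge0$ and $u\le0$ separately in Eq. (1) gives

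$$\operatorname{Gap}(\theta)\ge2\Delta\min\{1-p_+,\,p_-\}. \tag{19}$$

A policy with $p_+=1$ is optimal for $u=\Delta$, and one with $p_-=0$ is optimal for $u=-\Delta$. Every other policy uses, for each $u$, an action of gap at least $\Delta$. At $u=0$ no gap exceeds $\Delta$. Hence $\Delta_*=\Delta$.

*The noise.* All gradient entries lie in $[0,8]$. Let $X_t$ be independent fair signs, and let $\mathbf 1$ be the all-ones table. For a chosen objective $m$ and the other objective $m'$, set

$$\hat g_m=\nabla v_m+10X_t\mathbf 1,\qquad \hat g_{m'}=\nabla v_{m'}+20X_t\mathbf 1.$$

Assumption 2 holds with $G=56$. All entries of $\hat g_m$ and of $\hat g_{m'}-\hat g_m$ have the sign of $X_t$, so rule (3) puts all weight on $m$. Adding a multiple of $\mathbf 1$ does not change the projection onto $\Theta$. The run is therefore deterministic, with

$$p_\pm\leftarrow\operatorname{clip}\big(p_\pm+\eta_t(u\pm\Delta)\big),$$

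and the choices of $m$ described below can be fixed in advance.

Given a target $w\in\{-4\Delta,4\Delta\}$, choose $m=1$ when $u<w$ and $m=2$ otherwise. Each weight update moves $u$ in the direction of $w$ by an amount in $[\eta_t/4,\eta_t]$. Consider only times with $\eta_t\le\Delta$. Then $u$ reaches $[w-\Delta,w+\Delta]$ in finite time and stays there until the target changes.

*The cycle.* Use the target $-4\Delta$ until $u\in[-5\Delta,-3\Delta]$ and $p_+=p_-=0$. This takes finite time because $\sum_t\eta_t=\infty$. At the next weight update, switch the target to $4\Delta$.

The updates that leave $u<3\Delta$ raise $u$ by less than $8\Delta$ in total, so their step sizes sum to at most $32\Delta$. The policy steps taken with $u<3\Delta$ thus have total length at most $32\Delta\mathcal D$. When $u$ first reaches $3\Delta$, we therefore have

$$p_-\le p_+\le128\Delta^2\mathcal D\le1/8.$$

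From then on $u\in[3\Delta,5\Delta]$. Each increment of $p_-$ lies in $[2\Delta\eta_t,4\Delta^2]$, and the increment of $p_+$ is between one and two times as large. When $p_-$ first reaches $1/4$,

$$\tfrac14\le p_-\le p_+\le\tfrac18+2\big(\tfrac14+4\Delta^2\big)\le\tfrac34.$$

Pruning leaves this policy unchanged, and Eq. (19) shows that its gap is at least $\Delta/2$. Repeating the cycle gives infinitely many such times. ∎
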